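# Tight I/O Bounds for Checkpointing of Backpropagation in CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation through a convolutional neural network (CNN), like the adjoint of a stencil computation, needs the forward values in reverse order. Each value must be kept, moved to slow memory, or recomputed. Optimal checkpointing schedules are known when a layer is indivisible. This work determines the tradeoff among fast memory, I/O and recomputation when every value may be scheduled separately in the red-blue pebble game. Starting from the vertex generation functions of Zhang, Xiao and Tan, we prove a lower bound for reversing an arbitrary computation graph. We apply it to deep convolutions and design dataflows that match it.

For a sufficiently wide and deep $d$-dimensional network, with room for $s$ pixels in fast memory and $m$ forward evaluations per activation on average, the optimal I/O per activation is $\Theta(s^{-(1-(d+1)^{1-m})/d})$. Consequently, $\log_{d+1}\log s\pm O(1)$ evaluations are necessary and sufficient to bring the I/O down to the order of inference. With a single memory and depth $L$ equal to the image side, the optimal memory is that of $\Theta(L^{d/((d+1)^m-1)})$ layers, where optimal whole-layer checkpointing needs $\Theta(L^{1/m})$ layers for fixed $m$.

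**Keywords:** I/O lower bounds, red-blue pebble game, checkpointing, backpropagation, dataflow design.

## 1 Introduction

Training a CNN and computing the adjoint of a time-stepping simulation have the same structure. A forward sweep produces a sequence of large arrays, and a backward sweep consumes them in the opposite order. The arrays rarely fit in fast memory, so implementations write some values to slow memory and recompute others from checkpoints.

The best way of doing so is understood when the computation is treated as a chain of indivisible layers. Binomial checkpointing is optimal for one memory level [11, 12], and optimal schedules are also known for two levels [2]. However, convolution is local, and part of a layer can be rebuilt from part of an earlier layer. Tiled training systems already exploit this fact [18, 20], and the optimality theorems for chains do not apply to them. Beaumont et al. [3] left the combination of recomputation with offloading and domain decomposition to future work. To our knowledge, it has remained open how much this combination can achieve.

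Existing I/O lower bounds do not answer the question. They either forbid recomputation [9] or allow it free of charge [13, 21], whereas checkpointing has a recomputation budget.

We use an idea of Zhang, Xiao and Tan [21]. For each step of a composite algorithm, they bound the number of vertices that a small set can generate, and then feed the bound for one step into the next. We apply this composition twice: across the layers of the backward sweep, and across nested time scales of a schedule. Each time scale forces one more evaluation of almost every activation.

Consider a network with $L$ layers, $C$ channels and $N=n^d$ pixels, and a fast memory of $sC$ words. We show that $m$ forward evaluations per activation lead to the optimal I/O

$$
Q=\Theta\!\left(\frac{CNL}{s^{e_{m-1}}}\right),\qquad e_j=\frac{1-(d+1)^{-j}}{d},\tag{1}
$$

once $n$ and $L$ exceed a constant multiple of $s^{e_m}$. The constants do not depend on $m$ or $C$.

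The contributions are the following.

- A lower bound relating I/O, memory and recomputation for backpropagation through any DAG (Theorem 4.4).
- Lower bounds for deep convolutions (Theorem 4.9), with an extension to schedules that recompute adjoints or abandon the reverse order (Theorem 4.11).
- Matching dataflows, which establish (1) and locate the depth up to which only the compulsory I/O is needed (Theorem 6.2).
- The recomputation needed to match the I/O of inference, and a polynomial improvement over the memory of binomial checkpointing (Corollaries 7.1 and 7.2).

## 2 Background

### 2.1 Red-blue Pebble Game

In the game of Hong and Kung [13], the inputs of a DAG start with blue pebbles, and its outputs must end with blue pebbles. A *load* adds a red pebble to a blue vertex. A *store* adds a blue pebble to a red vertex. An *evaluation* adds a red pebble to a non-input vertex whose predecessors are all red. Pebbles may be removed at any time, and at most $S$ red pebbles may be present. The number of loads and stores is denoted by $Q$.

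### 2.2 Backpropagation

Let $G$ be a DAG without isolated vertices. Write $U$ for its set of non-input vertices and $Z$ for its set of sinks. The *gradient graph* consists of $G$ and an *adjoint* $\bar v$ for each vertex $v$. The predecessors of $\bar v$ are $v$ and the adjoints of the successors of $v$. The outputs are the adjoints of the inputs of $G$.

A *reversal schedule* is a complete pebbling of the gradient graph that evaluates each adjoint once, as is usual in checkpointing. Section 4.3 removes this restriction. Vertices of $G$ may be evaluated repeatedly, and $W$ denotes the total number of these forward evaluations.

For $v\in U$, the evaluation of $\bar v$ is called the *visit* of $v$. At its visit, $v$ is red and all its successors have already been visited.

### 2.3 Deep Convolution

Fix a dimension $d\ge1$. The DAG of a deep convolution has vertices $(x,c,t)$, with pixel $x\in\{0,\dots,n-1\}^d$, channel $c\in\{1,\dots,C\}$ and layer $t\in\{0,\dots,L\}$, where $L\ge 1$. An edge joins $(x,c,t)$ to $(x',c',t+1)$ whenever $\|x-x'\|_\infty\le1$. With $N=n^d$, we have $|U|=CNL$ and $|Z|=CN$. The case $C=1$ is a stencil computation.

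The gradient graph models a loss that is a sum over the outputs. As in [3], weights and their gradient accumulators are kept separately and are not charged.

Put $s=S/C$ and assume $s\ge1$. Fix $\theta\in(0,1)$. For an integer $m\ge1$, let $Q_m$ be the least I/O of a reversal schedule with

$$W\le(m+\theta)|U|.$$

This budget limits only the average number of evaluations per vertex. Our bounds are expressed through

$$
h(\rho)=\max\{\rho^{1/(d+1)},\ \rho/N\},\qquad b_0=1,\qquad b_j=h(s\,b_{j-1}).\tag{2}
$$

The function $h$ is increasing and satisfies $h(\lambda\rho)\le\lambda h(\rho)$ for $\lambda\ge1$. It equals $\rho^{1/(d+1)}$ for $\rho\le n^{d+1}$. The sequence $b_j$ is nondecreasing. The exponents in (1) satisfy $e_j=\sum_{i=1}^j(d+1)^{-i}$ and $1+e_{j-1}=(d+1)e_j$. Hence $b_j=s^{e_j}$ as long as $s^{e_j}\le n$.

Unless stated otherwise, constants depend only on $d$ and $\theta$.

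## 3 Motivation

### 3.1 Challenges for Lower Bounds

The backward sweep of a convolution is again a convolution, so each sweep alone needs only $O(|U|/s^{1/d})$ I/O on a deep network. Any extra cost comes from the interaction of the two sweeps, and separate bounds cannot detect it. Moreover, a schedule may distribute its recomputation unevenly and may checkpoint sets of any shape. It need not contain identifiable passes.

### 3.2 Challenges for Optimal Dataflows

When a whole-layer scheme recurses into a shorter range of layers, its checkpoints remain as large as before. With tiles, the checkpoints shrink at every level of the recursion. The design must determine all the tile sizes and share the memory among a growing number of levels, while losing only a constant factor.

### 3.3 Basic Idea

Consider a short window of a schedule inside a longer one. Take the vertices that are visited in the short window and were not evaluated earlier in the long one. We show that they are generated, in the backward direction, by sinks and by the few values that the long window inherits or loads. A generation function then shows that such vertices are rare.

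Each pair of consecutive window lengths therefore contributes almost $|U|$ evaluations. The window lengths follow the recurrence (2), and the same recurrence gives the optimal tile sizes.

## 4 Lower Bound Theory

### 4.1 Red-Blue Pebble Game with Counted Recomputation

In this subsection, $G$ is any DAG as in Section 2.2, with in-degree at most $\Delta$.

#### 4.1.1 Backward Vertex Generation

We use the notion of generation from [21] with the edges reversed.

**Definition 4.1.** A vertex set $D$ *generates* $v$ if every path in $G$ from $v$ to a sink meets $D$, endpoints included. Let $\Theta(D)$ be the set of generated vertices. Define

$$
\varphi(k)=\max_{|D|\le k}|\Theta(D)|,\qquad g(r)=\max_{k\ge1}\frac{\min\{r,\varphi(k)\}}{k}.
$$

For $r\ge1$ we have $g(r)\ge1$. Since the empty set generates nothing,

$$
Y\subseteq\Theta(B)\ \text{ and }\ |Y|\le r\quad\Longrightarrow\quad |Y|\le g(r)|B|.\tag{3}
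$$

#### 4.1.2 Estimation of Late Vertices

Fix a reversal schedule. Cut it immediately after every $r$-th visit, making no cut after the final visit. The pieces are called *$r$-windows*. If $r$ divides $r'$, each $r'$-window is a union of $r$-windows.

For a window $I$, let $D_I$ be the set of vertices $v$ of $G$ such that $v$ or $\bar v$ is red when $I$ begins or is loaded during $I$. There are $\lceil|U|/r\rceil$ $r$-windows, and the first begins without red pebbles. Summing over them gives

$$
\sum_I|D_I|\le Q+S|U|/r.\tag{4}
$$

Let $I$ be a union of consecutive $r$-windows. A vertex visited in an $r$-window $J\subseteq I$ is *late in $I$* if it is not evaluated in the part of $I$ that precedes $J$.

**Lemma 4.2.** If $z_I$ sinks are visited in $I$, then at most $(\Delta+1)g(r)(|D_I|+z_I)$ vertices are late in $I$.

*Proof.* For each $r$-window $J\subseteq I$, let $Y_J$ be the set of late vertices that are visited in $J$ and lie outside $D_I$. A vertex $v\in Y_J$ is never red in the part of $I$ before $J$.

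Let $w\notin D_I$ be a successor of $v$. We claim that $w\in Y_J$. The adjoint $\bar w$ is red at the visit of $v$. Since $w\notin D_I$, this adjoint was evaluated in $I$. Thus $w$ is visited in $I$, before $v$. At that visit $w$ is red, so $w$ was also evaluated in $I$. Every evaluation of $w$ requires $v$ to be red, so none occurs in $I$ before $J$. Hence $w$ is visited in $J$ and is late, which proves the claim.

Now put

$$B_J=(Y_J\cap Z)\cup\{w\in D_I: w\text{ has a predecessor in }Y_J\}.$$

By the claim, a path from $Y_J$ to a sink either stays in $Y_J$ or first leaves it at a vertex of $D_I$. In both cases it meets $B_J$. Since $|Y_J|\le r$, (3) gives $|Y_J|\le g(r)|B_J|$.

The sets $Y_J$ are disjoint and each vertex has at most $\Delta$ predecessors. Therefore $\sum_J|B_J|\le\Delta|D_I|+z_I$. At most $|D_I|$ further vertices are late, and the lemma follows. ∎

**Lemma 4.3.** At most $g(r)|Z|$ vertices are late in the whole schedule.

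*Proof.* Let $Y_J$ be the set of late vertices visited in $J$. A vertex $v\in Y_J$ carries no pebble of either color before $J$. Hence no successor of $v$ is evaluated or visited before $J$. Each successor is visited before $v$, so it belongs to $Y_J$. Thus $Y_J\subseteq\Theta(Y_J\cap Z)$. Apply (3) and sum over $J$. ∎

#### 4.1.3 Lower Bound Result for General DAGs

**Theorem 4.4.** Let $r_0,\dots,r_{m-1}$ be positive integers, each dividing the next. Every reversal schedule satisfies

$$
\begin{aligned}
W\ \ge\ &(m+1)|U|-\Big(Q+\frac{S|U|}{r_0}\Big)-g(r_{m-1})|Z|\\
&-(\Delta+1)\sum_{j=1}^{m-1}g(r_{j-1})\Big(Q+|Z|+\frac{S|U|}{r_j}\Big).
\end{aligned}
$$

*Proof.* For $v\in U$, let $I_j(v)$ be the $r_j$-window containing its visit. We look for evaluations of $v$ in $m+1$ disjoint periods.

1. The first period is $I_0(v)$. It contains an evaluation of $v$ unless $v\in D_{I_0(v)}$. By (4), at most $Q+S|U|/r_0$ vertices are exceptions.
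2. For $1\le j\le m-1$, take the part of $I_j(v)$ before $I_{j-1}(v)$. By Lemma 4.2 and (4), it contains an evaluation of $v$ for all but $(\Delta+1)g(r_{j-1})(Q+|Z|+S|U|/r_j)$ vertices $v$.
3. The last period is the part of the schedule before $I_{m-1}(v)$. By Lemma 4.3, at most $g(r_{m-1})|Z|$ vertices are exceptions.

Adding these counts proves the theorem. ∎

### 4.2 I/O Lower Bounds for Deep Convolution

To keep the constants independent of $C$, we pass to a subgraph of bounded degree. We use two published facts.

- **Expanders** [1]. There are absolute constants $\Delta_0$ and $\eta_0>0$ with the following property. For every $C$, some graph on $C$ vertices has degree at most $\Delta_0$, and each set of $k\le C/2$ of its vertices has at least $\eta_0k$ leaving edges. For bounded $C$, the complete graph serves.
- **Grid isoperimetry** [5]. A nonempty set $H$ of at most $N/2$ points of the grid $\{0,\dots,n-1\}^d$ has at least $\min_{1\le i\le d}i|H|^{1-1/i}n^{d/i-1}\ge|H|^{1-1/d}$ leaving edges.

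Let $\Gamma$ be the following graph on the pairs $p=(x,c)$. It joins $(x,c)$ to $(x',c)$ when $\|x-x'\|_1=1$, and it joins the channels of each pixel by an expander. Let $G'$ retain the edges $(p,t)\to(p',t+1)$ for which $p'=p$ or $p'$ is adjacent to $p$ in $\Gamma$. Its in-degree is at most $\Delta=2d+\Delta_0+1$.

A reversal schedule for the convolution is also one for $G'$. For the rest of Section 4, edges, $\Theta$, $\varphi$ and $g$ refer to $G'$. For a vertex set $X$ of $\Gamma$, let $\operatorname{Int}X$ be the set of its members whose neighbors all lie in $X$. This is the set that $X$ generates in one step.

**Lemma 4.5.** There is $\eta\in(0,1)$ such that, whenever $|X|\le k\le CN/4$,

$$|\operatorname{Int}X|\le(1-\varepsilon_k)|X|,\qquad \varepsilon_k=\eta\,\max\{1,k/C\}^{-1/d}.$$

*Proof.* Let $f$ be the number of edges of $\Gamma$ that leave $X$, and let $k_x$ be the number of members of $X$ at pixel $x$. Call $x$ heavy if $k_x>C/2$, and light otherwise. The set $H$ of heavy pixels satisfies $|H|\le2k/C\le N/2$. Expansion within the light pixels gives

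$$\sum_{x\text{ light}}k_x\le f/\eta_0.$$

Suppose that $H$ is nonempty. There are at least $|H|^{1-1/d}$ adjacent pairs consisting of a heavy pixel $x$ and a light pixel $x'$. For each pair, at least $C/2-k_{x'}$ edges leave $X$ from $x$ to $x'$. A light pixel belongs to at most $2d$ pairs. Hence

$$\tfrac C2|H|^{1-1/d}\le(1+2d/\eta_0)f.$$

Whether or not $H$ is empty, it follows that

$$|X|\le C|H|+f/\eta_0\le\big(2(2k/C)^{1/d}(1+2d/\eta_0)+1/\eta_0\big)f.$$

Since $|X\setminus\operatorname{Int}X|\ge f/\Delta$, the lemma follows. ∎

As in [21], we now compose the one-step bounds, with the generating set divided arbitrarily among the steps.

**Lemma 4.6.** For $k\le CN/4$, we have $\varphi(k)\le\eta^{-1}k\max\{1,k/C\}^{1/d}$.

*Proof.* Let $|D|\le k$. Let $D_t$ and $X_t$ be the parts of $D$ and $\Theta(D)$ in layer $t$, viewed as vertex sets of $\Gamma$. With $X_{L+1}=\emptyset$, we have

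$$X_t=D_t\cup\operatorname{Int}X_{t+1}.$$

Downward induction gives $|X_t|\le\sum_{t'\ge t}|D_{t'}|\le k$. Thus Lemma 4.5 applies in every layer, and $|X_t|\le|D_t|+(1-\varepsilon_k)|X_{t+1}|$. Summing over $t$ gives $\varepsilon_k|\Theta(D)|\le k$. ∎

**Lemma 4.7.** If $\rho\ge1$ and $r\le2C\rho$, then $g(r)=O(h(\rho))$.

*Proof.* If $k>CN/4$, then $r/k\le8\rho/N$. If $k>C\rho^{d/(d+1)}$, then $r/k\le2\rho^{1/(d+1)}$. For all other $k$, Lemma 4.6 gives $\varphi(k)/k\le\eta^{-1}\rho^{1/(d+1)}$. ∎

The next lemma is the classical bound with unlimited recomputation [13], in our notation.

**Lemma 4.8.** There is a constant $K$ such that, if $\min\{n,L\}\ge Ks^{1/d}$, any pebbling that evaluates all of $U$ has $Q=\Omega(|U|/s^{1/d})$.

*Proof.* Cut the pebbling after every $S$ I/O operations. In each piece, at most $2S$ vertices are initially red or are loaded. They meet every path from an input to a vertex of $U$ evaluated in that piece. The map $t\mapsto L-t$ reverses $G'$, so a piece evaluates at most $\varphi(2S)$ distinct vertices of $U$. Hence $Q\ge S(|U|/\varphi(2S)-1)$.

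For large $K$ we have $2S\le CN/4$, and Lemma 4.6 gives $\varphi(2S)=O(Ss^{1/d})$. This is at most $|U|/2$ for large $K$, and the bound follows. ∎

**Theorem 4.9.**

(a) For every $m$ there is $K$ such that $L\ge Kb_m$ implies $Q_m=\Omega(CNL/b_{m-1})$. Here the constants may depend on $m$.

(b) There is $K$ such that, for all $m$, the condition $\min\{n,L\}\ge Ks^{e_m}$ implies $Q_m=\Omega(CNL/s^{e_{m-1}})$. Here the constants are independent of $m$.

*Proof.* Take real numbers $1\le\rho_0\le\dots\le\rho_{m-1}$, and let $r_j$ be the least power of two with $r_j\ge C\rho_j$. Set $H_0=1$ and $H_j=h(\rho_{j-1})$ for $1\le j\le m$.

Every input must be loaded, so $|Z|=CN\le Q$. Divide the inequality of Theorem 4.4 by $|U|$, and use $W\le(m+\theta)|U|$ and Lemma 4.7. For a constant $\kappa=\kappa(d)$, we obtain

$$
\frac{1-\theta}{\kappa}\le\sum_{j=0}^{m-1}\frac{sH_j}{\rho_j}+\frac{H_m}{L}+\frac{Q}{|U|}\sum_{j=0}^{m-1}H_j.\tag{5}
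$$

We will make each of the first two terms at most $(1-\theta)/(3\kappa)$. Then $Q=\Omega(|U|/\sum_{j<m}H_j)$.

(a) Put $\rho_j=A^{j+1}sb_j$ with $A\ge1$. Then $H_j\le A^jb_j$. The first term of (5) is at most $m/A$, and the second is at most $A^m/K$. Choose first $A$ and then $K$ large. Since $\sum_{j<m}H_j\le mA^mb_{m-1}$, the claim follows.

(b) Suppose first that $s^{(d+1)^{1-m}}<8$. Then $s^{1/d}\le8s^{e_{m-1}}\le 8s^{e_m}$, and Lemma 4.8 gives the claim.

Otherwise, put $\lambda_j=A4^{m-j}$ for $0\le j\le m$, and $\rho_j=\lambda_js^{1+e_j}$ for $j<m$. For $1\le j\le m-1$,

$$\rho_j/\rho_{j-1}=s^{(d+1)^{-j}}/4\ge2.$$

If $K^{d+1}\ge4A$, then $\rho_{m-1}=4As^{(d+1)e_m}\le n^{d+1}$. Thus $H_j=\rho_{j-1}^{1/(d+1)}$ for $j\ge1$, and

$$H_j\le2\sqrt{\lambda_j}\,s^{e_j}\qquad(0\le j\le m).$$

The first term of (5) is at most $\sum_{j<m}2/\sqrt{\lambda_j}\le2/\sqrt A$. The second is at most $2\sqrt A/K$. Choose $A$ and then $K$ large, independently of $m$.

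Finally, consecutive $H_j$ grow by a factor of at least $2^{1/(d+1)}$. Hence $\sum_{j<m}H_j=O(H_{m-1})=O(s^{e_{m-1}})$. ∎

### 4.3 I/O Lower Bounds without the Reverse Order

For linear layers, adjoints can be computed without the forward values. The two only have to meet in order to form the gradient. We show that this freedom does not change the exponents.

In a *relaxed schedule*, the edges $v\to\bar v$ are dropped, the adjoint of a sink can be evaluated at any time, and adjoints may be recomputed. The only requirement is that, for each $v\in U$, both $v$ and $\bar v$ are red at some moment. The first such moment is the visit of $v$. Every complete pebbling of the gradient graph is a relaxed schedule.

Let $E$ count the forward and adjoint evaluations together. We now form $r$-windows by cutting after every $r$-th evaluation, making no cut after the final one. Then (4) becomes $\sum_I|D_I|\le Q+SE/r$. A vertex $v$ visited in $J\subseteq I$ is late in $I$ if neither $v$ nor $\bar v$ is evaluated in $I$ before $J$.

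**Lemma 4.10.** At most $2(\Delta+1)g(r)|D|$ vertices are late in $I$, where $D=D_I$. If $I$ is the whole schedule, one may instead take $D$ to be the set of inputs.

*Proof.* Number the $r$-windows of $I$ in order. For $v\notin D$, let $\alpha(v)$ and $\beta(v)$ be the first of these windows in which $v$ and $\bar v$, respectively, are evaluated. The value is $\infty$ if there is none. For either choice of $D$, neither vertex is red in $I$ before its first evaluation in $I$. So each edge $v\to w$ with $v,w\notin D$ satisfies

$$\alpha(v)\le\alpha(w),\qquad\beta(w)\le\beta(v).\tag{6}$$

For each window $J$, put $Y_J=\{v\notin D:\alpha(v)=\beta(v)=J\}$. These sets are disjoint, have size at most $r$, and contain all late vertices outside $D$. They lie in

$$X=D\cup\{v\notin D:\alpha(v)<\infty,\ \alpha(v)\le\beta(v)\}.$$

By (6), every member of $X\setminus D$ is a non-input vertex with all its predecessors in $X$. Writing $X_t$ and $D_t$ for the parts in layer $t$, we get $X_0=D_0$ and $X_{t+1}\subseteq D_{t+1}\cup\operatorname{Int}X_t$. Telescoping gives

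$$\sum_{t<L}|X_t\setminus\operatorname{Int}X_t|\le|D|.$$

Also, each maximal run $(p,t),(p,t+1),\dots$ in $X$ starts in $D$. Hence at most $|D|$ vertices end such a run.

Let $F$ consist of the members of $X$ that are sinks or have a successor outside $X$. A sink in $X$ ends a run. If $(p,t)\in X$ has a successor $(p',t+1)\notin X$, then either $p\notin\operatorname{Int}X_t$ or $(p',t)$ ends a run. Each end of a run accounts for at most $\Delta$ vertices, so $|F|\le(\Delta+1)|D|$.

Let $v\in Y_J$ have a successor $w\notin Y_J\cup D$. By (6), $\alpha(w)\ge J\ge\beta(w)$, and one of these inequalities is strict. Thus $w\notin X$ and $v\in F$. It follows that $Y_J$ is generated by

$$B_J=(Y_J\cap F)\cup\{w\in D:w\text{ has a predecessor in }Y_J\}.$$

We have $\sum_J|B_J|\le(2\Delta+1)|D|$. Apply (3) and add the at most $|D|$ late vertices in $D$. ∎

**Theorem 4.11.** The lower bounds of Theorem 4.9 hold for relaxed schedules with $E\le(m+1+\theta)|U|$, with $s$ replaced by $(m+2)s$ throughout.

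*Proof.* Use the periods from the proof of Theorem 4.4. The window $I_0(v)$ contains evaluations of both $v$ and $\bar v$ unless $v\in D_{I_0(v)}$. Each of the other $m$ periods contains an evaluation of one of them unless $v$ is late. Lemma 4.10 gives

$$
\begin{aligned}
E\ \ge\ &(m+2)|U|-2\Big(Q+\frac{SE}{r_0}\Big)\\
&-2(\Delta+1)\Big[g(r_{m-1})CN+\sum_{j=1}^{m-1}g(r_{j-1})\Big(Q+\frac{SE}{r_j}\Big)\Big].
\end{aligned}
$$

Since $E\le(m+2)|U|$, inequality (5) holds with $(m+2)s$ in place of $s$ and a larger $\kappa(d)$. Lemma 4.8 also applies to relaxed schedules. The rest of the proof of Theorem 4.9 is unchanged. ∎

## 5 I/O-Optimal Strategy

### 5.1 Methodology for I/O-Optimal Strategy

The lower bound suggests one forward evaluation for each of several nested scales. We realize these scales by recursive checkpointing [11] on skewed space-time tiles [10, 19].

A *cell* $(x,t)$ consists of all $C$ channels at one pixel and layer. A *column* consists of the cells with the same $x$. Our schedules operate on whole cells and whole adjoint cells, and they use at most $s$ of them at a time.

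For a power of two $\ell$, an *$\ell$-tile* is a nonempty class of cells with $t\ge1$ that share the index

$$
\Big(\Big\lfloor\frac{t-1}{\ell}\Big\rfloor,\Big\lfloor\frac{x_1+t}{\ell}\Big\rfloor,\dots,\Big\lfloor\frac{x_d+t}{\ell}\Big\rfloor\Big).
$$

Along an edge, $t$ grows by one and each $x_i+t$ grows by 0, 1 or 2. The lexicographic order of the indices is therefore a topological order of the tiles. Smaller tiles subdivide larger ones.

A cell is an *$\ell$-checkpoint* if it is an input or has a successor in a different $\ell$-tile. For an $\ell$-tile $P$, let $\operatorname{In}(P)$ be the set of cells outside $P$ with a successor in $P$. All of them are $\ell$-checkpoints. Put $a(\ell)=\min\{N,\ell^d\}$.

**Lemma 5.1.** An $\ell$-tile $P$ and its neighboring cells lie in $O(a(\ell))$ columns, and $|\operatorname{In}(P)|=O(a(\ell))$. For a power of two $\ell'\le\ell$, the tile contains $O(a(\ell)\ell/\ell')$ $\ell'$-checkpoints. The number of $\ell$-tiles is $O(N\lceil L/\ell\rceil/a(\ell))$.

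*Proof.* In $P$, both $t$ and $x_i+t$ range over at most $\ell$ consecutive values. So $x_i$ ranges over at most $2\ell+1$ values on $P$ and its neighbors.

An $\ell'$-checkpoint satisfies $t\equiv0$, or $x_i+t\equiv-1$ or $-2$ for some $i$, modulo $\ell'$. Thus $\ell'$ consecutive cells of a column contain at most $2d+1$ such checkpoints. Each of $P$ and $\operatorname{In}(P)$ lies in $\ell$ consecutive layers, which gives both checkpoint counts.

Finally, there are at most $\lceil L/\ell\rceil(n/\ell+3)^d$ tiles, and $(n/\ell+3)^da(\ell)\le4^dN$. ∎

Choose powers of two $1=\ell_0\le\ell_1\le\dots\le\ell_k$. The procedure $\mathrm{Reverse}(P,j)$ acts on an $\ell_j$-tile $P$. It assumes that $\operatorname{In}(P)$ is red and that all successors of $P$ outside $P$ have been visited.

1. Evaluate $P$ layer by layer. If $j=1$, keep all its cells. If $j\ge2$, keep only the $\ell_{j-1}$-checkpoints, apart from the two layers in use.
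2. If $j=1$, evaluate the adjoints of $P$ from the highest layer down. If $j\ge2$, call $\mathrm{Reverse}(P',j-1)$ on the $\ell_{j-1}$-tiles $P'\subseteq P$ in decreasing order.
3. Free the cells kept in step 1.

The recursive calls are valid because $\operatorname{In}(P')$ consists of kept checkpoints and cells of $\operatorname{In}(P)$.

An adjoint cell is *live* from its evaluation until all adjoints that depend on it have been evaluated. It is then freed. Before an outermost call on $P$, we load the live adjoints in the columns of $P$ and its neighbors. After the call, we store the live adjoints in those columns and clear the fast memory.

**Lemma 5.2.** An outermost call $\mathrm{Reverse}(P,k)$ evaluates each cell of $P$ exactly $k$ times and moves $O(a(\ell_k))$ adjoint cells. For a sufficiently large constant $\gamma=\gamma(d)\ge1$, it fits in fast memory whenever

$$
\gamma\sum_{j=1}^k\frac{a(\ell_j)\,\ell_j}{\ell_{j-1}}\le s.\tag{7}
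$$

*Proof.* Each level of the recursion evaluates each cell once. By Lemma 5.1, the active call at level $j$ holds $O(a(\ell_j)\ell_j/\ell_{j-1})$ cells, including its two working layers. The set $\operatorname{In}(P)$ adds $O(a(\ell_k))$ cells.

It remains to count the adjoints. The visited cells of a column $x$ are those with $t\ge\tau$ for some $\tau$. If $t\ge\tau+2$, every predecessor of $(x,t)$ is a successor of the visited cell $(x,t-2)$, and so has been visited. The adjoint of $(x,t)$ is then no longer live. Hence each column has at most two live adjoints, and the call involves only $O(a(\ell_k))$ of them at a time. ∎

Both dataflows below end by computing the adjoints of the inputs, one cell at a time, from the stored adjoints of layer 1. This takes $O(CN)$ I/O and $O(1)$ cells of memory. We choose $\gamma$ large enough that (7) also covers this pass and the $O(a(\ell_k))$ cells of workspace used below.

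### 5.2 Dataflow Design for Deep Networks

**Lemma 5.3.** Under (7), there is a reversal schedule with $W=(k+1)|U|$ and $Q=O(CN\lceil L/\ell_k\rceil)$.

*Proof.* First process the $\ell_k$-tiles in increasing order. For each tile $P$, load $\operatorname{In}(P)$, evaluate $P$ layer by layer, and store its $\ell_k$-checkpoints.

Then process the tiles in decreasing order. For each tile, load $\operatorname{In}(P)$ and call $\mathrm{Reverse}(P,k)$.

Every cell is evaluated $k+1$ times, and each tile moves $O(a(\ell_k))$ cells. Multiplying by the number of tiles from Lemma 5.1 gives the bound. ∎

### 5.3 Dataflow Design for Shallow Networks

When a tile is much wider than the network is deep, its boundary can be rebuilt cheaply from the input, as in overlapped tiling [18]. The initial forward pass is then unnecessary.

**Lemma 5.4.** There is $c=c(d)>0$ such that, under (7) and $L\le c\theta\ell_k$, some reversal schedule has $W\le(k+\theta)|U|$ and $Q=O(CN)$.

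*Proof.* Write $\ell=\ell_k$ and take $c\le1/2$. Process the $\ell$-tiles in decreasing order. For each tile $P$, obtain $\operatorname{In}(P)$ by evaluating it and its ancestors layer by layer from the inputs. Then call $\mathrm{Reverse}(P,k)$.

The ancestors lie within distance $L$ of the columns of $P$, so they occupy $O(a(\ell))$ columns. Each tile therefore needs $O(a(\ell))$ cells of workspace and I/O. Lemma 5.1 gives $Q=O(CN)$.

We now count the extra evaluations. If $n\le\ell/2$, there is a single tile, and $\operatorname{In}(P)$ consists of inputs. Otherwise there are $O(N/\ell^d)$ tiles. Let $P$ have index $(0,q_1,\dots,q_d)$. A non-input cell of $\operatorname{In}(P)$ has $x_i+t\in\{q_i\ell-2,q_i\ell-1\}$ for some $i$. This cell and its ancestors have $i$-th coordinate within $2L+2$ of $q_i\ell$.

The extra evaluations for $P$ thus lie in $O(L\ell^{d-1})$ columns and involve $O(L^2\ell^{d-1})$ cells. The total is $O(NL^2/\ell)$ cells, which is at most $\theta NL$ for small $c$. ∎

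## 6 Tuning for Implementation

### 6.1 Tile Sizes Based on the Optimality Condition

The function $h$ is the inverse of $\ell\mapsto\ell a(\ell)$. Level $j$ in (7) therefore fills the memory when $\ell_j\approx h(s\ell_{j-1})$. This optimality condition is the recurrence (2) from the lower bound.

Dividing the memory equally among the levels would lose a factor that grows with $k$. We instead give each level half as much as the level above it.

**Lemma 6.1.**

(a) For every $k\ge1$ and $s\ge2^{k+1}\gamma$, there are tile sizes satisfying (7) with $\ell_k=\Omega(b_k)$. The constant may depend on $k$.

(b) If $s$ exceeds a constant depending only on $d$, then for every $k\ge1$ there are $1\le k'\le k$ and tile sizes satisfying (7) for $k'$ levels with $\ell_{k'}\ge s^{e_k}/(32\gamma)$.

*Proof.* Assume $s\ge2^{k+1}\gamma$, and put

$$s_j=2^{j-k}s/(4\gamma),\qquad u_0=1,\qquad u_j=h(s_ju_{j-1}).$$

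Since $1\le s_1\le\dots\le s_k$, the sequence $u_j$ is nondecreasing. Let $\ell_j$ be the largest power of two not exceeding $u_j$. Then

$$a(\ell_j)\ell_j\le a(u_j)u_j=s_ju_{j-1}\le2s_j\ell_{j-1}.$$

As $\sum_j s_j\le s/(2\gamma)$, condition (7) holds. Induction gives $u_j\ge(s_1/s)^jb_j$, which proves (a).

For (b), use $h(\rho)\ge\rho^{1/(d+1)}$ to obtain

$$
\log_2u_k\ge\sum_{i=1}^k\frac{\log_2s-(i-1)-\log_2(4\gamma)}{(d+1)^i}\ge e_k\log_2s-\log_2(8\gamma).
$$

Thus $\ell_k\ge s^{e_k}/(16\gamma)$. For an arbitrary $k$, apply this construction with $k'=\min\{k,\lceil\log_2\log_2s\rceil\}$. For large $s$ we have $s\ge2^{k'+1}\gamma$. Moreover $s^{e_{k'}}\ge s^{e_k}/2$, which proves (b). ∎

### 6.2 Optimality Result

**Theorem 6.2.** Fix $d\ge1$ and $\theta\in(0,1)$.

(a) For every $m\ge1$ there is $K$ such that, for all $n$, $C$, $L$ and all $s\ge K$,

$$
Q_m=\begin{cases}\Theta(CN)&\text{if }L\le b_m/K,\\[2pt] \Theta(CNL/b_{m-1})&\text{if }L\ge Kb_m.\end{cases}
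$$

The constants may depend on $m$.

(b) There is $K$ such that, for all $m\ge1$, all $n$, $C$, $L$ and all $s\ge K$,

$$
Q_m=\begin{cases}\Theta(CN)&\text{if }L\le s^{e_m}/K,\\[2pt] \Theta(CNL/s^{e_{m-1}})&\text{if }\min\{n,L\}\ge Ks^{e_m}.\end{cases}
$$

The constants are independent of $m$.

*Proof.* The lower bounds are Theorem 4.9 and the compulsory cost $Q\ge CN$.

For the first case of each part, combine Lemma 5.4 with the corresponding part of Lemma 6.1 for $k=m$. For the second case with $m\ge2$, combine Lemma 5.3 with Lemma 6.1 for $k=m-1$. Using $k'<k$ levels only reduces $W$.

For the second case with $m=1$, evaluate each cell and each adjoint cell once, loading its operands and storing the result. This takes $O(CNL)$ I/O. ∎

In the deep case, the matching schedule has $W\le m|U|$. The tradeoff is therefore a staircase: a fixed fraction $\theta<1$ of an additional forward pass saves at most a constant factor. The theorem locates the transition between shallow and deep networks up to a constant factor in $L$. It does not determine $Q_m$ inside that transition range.

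## 7 Evaluation

This section compares costs within the pebbling model. We report no hardware measurements.

### 7.1 Comparison with Inference

Let $s\ge K$ and $\min\{n,L\}\ge Ks^{1/d}$ for a large constant $K$. The forward computation alone needs $\Theta(|U|/s^{1/d})$ I/O, by Lemma 4.8 and the first pass of Lemma 5.3 with tile size $\Theta(s^{1/d})$. Backpropagation approaches this cost quickly. For $d=2$ and $m=1,2,3,4$, its I/O per activation has order $1$, $s^{-1/3}$, $s^{-4/9}$ and $s^{-13/27}$, against $s^{-1/2}$ for inference.

**Corollary 7.1.** Under these conditions, fix a sufficiently large constant $\Lambda$. Among reversal schedules with $Q\le\Lambda|U|/s^{1/d}$, the least value of $W/|U|$ is

$$\log_{d+1}\log_2s\pm O_\Lambda(1).$$

*Proof.* Take $\theta=1/2$. By Theorem 6.2(b),

$$Q_m=\Theta\Big(\frac{|U|}{s^{1/d}}\cdot s^{(d+1)^{1-m}/d}\Big)$$

uniformly in $m$. The last factor is at most 2 for $m=1+\lceil\log_{d+1}\log_2s\rceil$, which gives the upper bound.

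Conversely, take a schedule with the stated I/O and put $m=\lceil W/|U|\rceil$. The last factor must be $O(\Lambda)$. Hence $(d+1)^{m-1}=\Omega_\Lambda(\log s)$. ∎

### 7.2 Comparison with Binomial Checkpointing

Classical checkpointing has a single memory of $M$ words. The inputs start there, the outputs end there, and no I/O is available.

**Corollary 7.2.** Let $L\le n$. Uniformly in $m$, the least memory that allows $W\le(m+\theta)|U|$ is

$$M=\Theta\big(C\max\{N,L^{1/e_m}\}\big).$$

For $L=n$, this is $\Theta(CN\,L^{d/((d+1)^m-1)})$. If $L=n\ge2$ and $M=\Lambda CN$ for a sufficiently large constant $\Lambda$, the least value of $W/|U|$ is $\log_{d+1}\log_2n\pm O_\Lambda(1)$.

*Proof.* Note that $d\le1/e_m\le d+1$. A two-level schedule places blue pebbles on at most $Q+CN$ vertices, so it can run in a single memory of size $S+Q+CN$. Taking $s=\lceil(KL)^{1/e_m}\rceil$ in Theorem 6.2(b) gives the upper bound.

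For the lower bound, $M\ge CN$ because the inputs must fit. A single-memory schedule gives a two-level schedule with $S=M$ and $Q=2CN$. Suppose that $L\ge K's^{e_m}$ for a sufficiently large constant $K'$. Then Theorem 6.2(b) forces $Q=\Omega(K'CN)>2CN$, a contradiction. Hence $s>(L/K')^{1/e_m}=\Omega(L^{1/e_m})$.

The formula for $L=n$ follows from $1/e_m=d+d/((d+1)^m-1)$. The factor $L^{d/((d+1)^m-1)}$ is bounded exactly when $(d+1)^m=\Omega(\log L)$, which gives the last statement. ∎

Table 1 compares these bounds with optimal whole-layer checkpointing.

**Table 1.** Order of the optimal memory, in units of one layer, for $L=n$. The last column gives the evaluations per activation when the memory holds a large constant number of layers.

| Schedules | $m=1$ | $m=2$ | $m=3$ | $m=4$ | Evaluations at memory $O(CN)$ |
|---|---|---|---|---|---|
| Whole layers [6, 11, 12] | $L$ | $L^{1/2}$ | $L^{1/3}$ | $L^{1/4}$ | $L^{\Omega(1)}$ |
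| This work, $d=1$ | $L$ | $L^{1/3}$ | $L^{1/7}$ | $L^{1/15}$ | $\log_2\log L\pm O(1)$ |
| This work, $d=2$ | $L$ | $L^{1/4}$ | $L^{1/13}$ | $L^{1/40}$ | $\log_3\log L\pm O(1)$ |
| This work, $d=3$ | $L$ | $L^{1/5}$ | $L^{1/21}$ | $L^{1/85}$ | $\log_4\log L\pm O(1)$ |

The recurrence (2) also shows where locality stops helping. If $s\ge n^{d+1}$, then $b_m=(s/N)^m$. For fixed $m$, this is the order of the depth that whole-layer checkpointing reaches with $s/N$ checkpoints.

## 8 Related Work

Hong and Kung [13] introduced the red-blue pebble game and the dominator method. Elango et al. [9] treated composite computations in a variant that forbids recomputation. Zhang, Xiao and Tan [21] allowed recomputation and introduced vertex generation functions and their composition over steps. Definition 4.1 and Lemma 4.6 follow their method, as does the derivation of a dataflow from the lower bound. Their bounds concern a single forward convolution and do not count recomputation. Charging disjoint costs to different time scales is a familiar device, used for hash chain traversal [7] and in cell-probe lower bounds [17]. The new ingredient here is that generation functions control the loss at each scale (Lemmas 4.2 and 4.10).

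Recursive and binomial checkpointing are due to Griewank [11] and Griewank and Walther [12]. Chen et al. [6] brought the technique to deep networks, and Newberg [16] optimized the checkpointing of whole stages in dynamic programming. Aupy et al. [2] solved the two-level problem for homogeneous chains. Beaumont et al. treated heterogeneous chains [3] and their combination with offloading [4]. All of these schedule whole layers or stages. For general graphs, Naumann [15] proved that optimal reversal is NP-complete, and Kumar et al. [14] gave schedules in terms of treewidth.

The components of our dataflows have precedents. Skewed and recursive tiles are standard for forward stencil computations [10, 19]. Tile boundaries serve as checkpoints when a single alignment path is traced back [8]. Pinckaers et al. [18] and Xu et al. [20] combine spatial tiles with recomputation in CNN training, and theirs are the closest algorithms to ours. We know of no earlier derivation of the exponents $e_j$, of the doubly logarithmic recomputation bound, or of matching lower bounds.

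## 9 Conclusion

By composing vertex generation bounds over layers and over nested windows, we obtained I/O lower bounds that depend on the recomputation budget. Nested tiles match them for deep convolutions and stencils. With each additional forward pass, the gap between the I/O exponents of backpropagation and inference shrinks by a factor of $d+1$.

The results concern activation traffic in networks whose layers have equal size. They do not cover methods outside the pebble game, such as inverting or compressing a layer. Including weight traffic and pooling, and finding the leading constants, remain open.
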